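\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\aco}{absconv}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[How fast regularized ReLU networks approach the IGAM]{How Fast Regularized ReLU Networks with Random First Layer Approach the Infinite Generalized Additive Model}
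\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shallow ReLU networks with a random first layer and an $\ell_2$-regularized output layer approach an infinite generalized additive model (IGAM) as the width $n$ grows. Heiss, Teichmann and Wutte proved this in probability, without a rate, for losses that may be non-convex and may depend on the gradient. We determine the optimal rate. For convex Lipschitz losses in input dimension $d$, the error in $W^{1,\infty}$ is $O(n^{-(d+1)/(4d+2)})$, and it is $O(n^{-(d+3)/(4d+6)})$ if the loss depends on function values only. Both orders are attained by fixed losses, so the Monte Carlo rate $n^{-1/2}$ fails in every dimension. For non-convex losses we find the optimal exponent in terms of the growth of the limiting objective, and we compute the limiting probabilities with which the network chooses among finitely many minimizers. We also show that convergence holds almost surely for every continuous loss and every first-layer law with a second moment.
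\end{abstract}

\maketitle

\section{Introduction}

Drawing the hidden layer of a neural network at random and training only the output weights makes optimization cheap. It also makes the learned function random, and one would like to know how much of this randomness survives in a wide network.

For randomized shallow ReLU networks (RSNs) with weight decay, Heiss, Teichmann and Wutte \cite[Theorem 4.9]{HTW2} identified the infinite-width limit, extending their univariate result \cite{HTW1}. The $W^{1,\infty}(K)$-distance from the trained network to the solution set of a variational problem, the \emph{adapted IGAM}, tends to zero in probability. The loss need not be convex or smooth, and it may involve integrals and first derivatives. Their theorem gives no rate, and it needs compactly supported, regular densities for the kink positions.

In this paper we find the optimal rate for this class of losses. It depends on the input dimension and on whether the loss sees the gradient. Our upper bounds need no densities.

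\subsection{Related Work}
For interpolation of finitely many data points, Jin and Mont\'ufar \cite{JM} prove a uniform error $O_\PP(n^{-1/2})$ on compact sets. Celentano, Misiakiewicz and Montanari \cite{CMM} compare finite and infinite width for minimum-complexity interpolation by convex duality, which is a tool here as well.

For convex losses that average a function of $f(x)$ and a label, one can use stability under a change of kernel. The bound of Christmann, Xiang and Zhou \cite{CXZ} for smooth losses is linear in the uniform kernel error. The bound of K\"ohler and Christmann \cite{KC} for Lipschitz losses contains its square root, which for RSNs gives $n^{-1/4}$ in the supremum norm. Our rates for convex losses are faster than $n^{-1/4}$ in every dimension, control the gradient too, and allow arbitrary Lipschitz functionals.

Other works bound the risk of random feature models, or the error with which suitably chosen output weights approximate a given function \cite{RR,Bach,LS,HT}. The approximation error can decay faster than $n^{-1/2}$. Our question is different, since the output weights are dictated by the regularized problem.

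Several ingredients of our proofs are known. Rates are commonly derived from a growth condition and a local maximal inequality \cite{VW,VW11}; see \cite{ZEI} for recent non-convex results in finite dimension. Our entropy estimate follows the multiscale method of Ball and Pajor \cite{BP} and Siegel and Xu \cite{SX}. That the ReLU exponent $\frac12+\frac3{2d}$ can be reached for arbitrary measures is known from work on zonoids \cite{Mat,Sie}. The selection rule in Theorem~\ref{thm:select} parallels Shapiro's expansion of optimal values of stochastic programs \cite{Sha}. The main new steps are the comparison inequality of Lemma~\ref{le:compare}, which moves all randomness out of the loss, and the construction of losses that attain the rates.

\subsection{Preliminaries}
Let $d$ and $m$ be the input and output dimensions and let $\sigma=\max(0,\cdot)$. A neuron has parameters $\theta=(v,b)\in\R^{d}\times\R$ and pre-activation $p_x(\theta):=v\cdot x+b$ at the input $x$. The first layer $\theta_1,\theta_2,\dots$ is i.i.d.\ with law $\mu$. Given a loss functional $L$ and $\lambda>0$, we compare the minimization of $L$ plus weight decay over networks of width $n$ with the minimization of $L+\lambda P$ over a function space, where the penalty $P$ is determined by $\mu$.

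\subsubsection{Our Contribution}
\begin{itemize}
\item Theorem~\ref{thm:as} gives almost sure convergence under a second moment and continuity of $L$. Gradients converge uniformly on all of $\R^d$.
\item Theorems~\ref{thm:rate} and~\ref{thm:sharp} are the main results. They give upper and lower bounds on the rate that match up to constants, for convex and non-convex losses.
\item Theorem~\ref{thm:select} determines which minimizer the network approaches when there are finitely many.
\end{itemize}

\subsection{Notation}
\begin{remark}[General notation]
Euclidean norms are written $|\cdot|$. We put $\rho(\theta):=|\theta|$ and $H_x:=\{\theta:p_x(\theta)>0\}$, and write $Qg:=\int g\,dQ$ for a measure $Q$. The empirical measure of $\theta_1,\dots,\theta_n$ is $\mu_n$, and $\Delta_n:=\mu_n-\mu$. The symbols $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L^2(\mu)=L^2(\mu;\R^m)$. On $(\R^m)^n$ we use $\ip w{w'}_n:=\frac1n\sum_kw_k\cdot w'_k$ and its norm $\|\cdot\|_n$. A function $h$ of $\theta$ is regarded as the element $(h(\theta_k))_k$ of this space when needed. Constants $c,C>0$ do not depend on $n$ and may change from line to line.
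\end{remark}

\begin{remark}[The norms]
As in \cite{HTW2}, we set $\sigma':=\ind_{(0,\infty)}$. A sum or integral of neurons is always recorded together with the version of its weak derivative obtained by differentiating each neuron in this way. For $t=(x,i,j)$ in $I:=\R^d\times\{0,\dots,d\}\times\{1,\dots,m\}$ let
\[
f[t]:=\frac{f_j(x)}{\sqrt{1+|x|^2}}\quad(i=0),\qquad f[t]:=\partial_if_j(x)\quad(i\ge1).
\]
For $T\subset I$ let $\|f\|_T:=\sup_{t\in T}|f[t]|$, and let $\|f\|_*:=\|f\|_I$. For every compact $K\subset\R^d$ we have $\|f\|_{W^{1,\infty}(K)}\le C_K\|f\|_*$.
\end{remark}

Sections~\ref{sec:IGAM} and~\ref{sec:RSN} define the limiting model and the networks. Section~\ref{sec:main} states the results and Section~\ref{sec:concl} summarizes them. All proofs are in Appendix~\ref{sec:proofs}.

\section{Infinite Generalized Additive Models (IGAMs)}\label{sec:IGAM}

An IGAM superposes univariate profiles over all directions and penalizes their curvature. We first recall its penalty and then give a form that needs no densities.

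\begin{assumption}[First layer]\label{as:law}
$\mu\rho^2<\infty$.
\end{assumption}

\begin{definition}[IGAM penalty]\label{def:Pg}
Suppose that $v\ne0$ almost surely and that the kink direction and position $(s,\xi):=(v/|v|,-b/|v|)$ have a joint density on $S^{d-1}\times\R$. Let $g_s(r)$ be this density at $(s,r)$, multiplied by $\E[|v|^2\mid s,\xi=r]$. Put
\[
P^g(f):=\inf\Big\{\int_{S^{d-1}}\int_{\{g_s>0\}}\frac{|\varphi_s''(r)|^2}{g_s(r)}\,dr\,ds\ :\ f(x)=\int_{S^{d-1}}\varphi_s(s\cdot x)\,ds\Big\},
\]
where $\varphi_s''=0$ on $\{g_s=0\}$ and $\varphi_s=\int\sigma(\cdot-r)\varphi_s''(r)\,dr$.
\end{definition}

For bounded, compactly supported $g$ this is \cite[Definition 4.3]{HTW2} with identity link. We have set the normalizing constant $\bar g$ used there to $1$, which only rescales $\lambda$.

\begin{definition}[Adapted IGAM]
For $a\in L^2(\mu)$ let
\[
(Aa)(x):=\int a(\theta)\sigma(p_x(\theta))\,d\mu(\theta),\qquad F(a):=L(Aa)+\lambda\|a\|^2 .
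\]
Let $\M:=\argmin F$. The \emph{adapted IGAMs} are the functions $Aa$ with $a\in\M$.
\end{definition}

In the setting of Definition~\ref{def:Pg}, these are exactly the minimizers of $L+\lambda P^g$; see Lemma~\ref{le:ident}.

\section{Randomized Shallow Neural Networks (RSNs)}\label{sec:RSN}

\begin{definition}[$\ell_2$-regularized RSN]
For $w\in(\R^m)^n$ let
\[
(A_nw)(x):=\frac1n\sum_{k=1}^nw_k\,\sigma(p_x(\theta_k)),\qquad F_n(w):=L(A_nw)+\lambda\|w\|_n^2 .
\]
An \emph{$\ell_2$-regularized RSN} is a function $A_nw$ with $w\in\argmin F_n$. The \emph{finite-width error} is
\[
\err_n:=\sup_{w\in\argmin F_n}\ \inf_{a\in\M}\|A_nw-Aa\|_* .
\]
\end{definition}

The actual output weights are $w_k/n$. Their squared Euclidean norm is thus penalized with the factor $\tilde\lambda=\lambda n$, which is the scaling of \cite{HTW2}. Let $\B$ be the linear span of all single neurons and all functions $Aa$.

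\begin{assumption}[Loss]\label{as:loss}
$L:\B\to[0,\infty)$ is continuous with respect to $\|\cdot\|_*$.
\end{assumption}

\begin{remark}[Link functions]
A link $\ell$ is absorbed into the loss by considering $f\mapsto L(\ell^{-1}\circ f)$. If $\ell^{-1}$ is $C^1$, then composition with $\ell^{-1}$ is uniformly continuous on bounded subsets of $W^{1,\infty}(K)$. If its derivative is locally Lipschitz, as for the logistic and softmax functions, then composition is Lipschitz on such sets. Convergence, respectively rates in probability, then carry over to the linked outputs. We make no claim for non-differentiable $\ell^{-1}$, which \cite{HTW2} formally admits.
\end{remark}

\section{Main Theorems}\label{sec:main}

We start with the qualitative statement, then give the rate and its optimality, and finally turn to non-unique limits.

\subsection{\texorpdfstring{$\ell_2$-regularized RSN $\to$ IGAM}{L2-regularized RSN to IGAM}}

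\begin{theorem}[Almost sure convergence]\label{thm:as}
Under Assumptions~\ref{as:law} and~\ref{as:loss}, the sets $\M$ and $\argmin F_n$ are non-empty, and $\err_n\to0$ almost surely. The exceptional null set does not depend on $L$ or $\lambda$.
\end{theorem}
\begin{proof}See Appendix~\ref{sec:pas}.\end{proof}

In \cite{HTW2} the kink positions lie in a compact set, $\E|v|^2<\infty$, and $L$ is continuous in $W^{1,p}(K,\nu)$ for a finite measure $\nu$. These conditions imply ours. Footnotes in \cite{HTW2} suggest that a second moment could replace compact support, and that uniform continuity could replace the Lipschitz condition on $L$. Theorem~\ref{thm:as} confirms both, with the moment taken on $\theta$.

\subsection{The Rate of Convergence}

\begin{assumption}[Tails]\label{as:tail}
There is $M<\infty$ with $\E[\rho^{12}\mid\theta/\rho]\le M\,\E[\rho^2\mid\theta/\rho]$ almost surely, where $0/0:=0$.
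\end{assumption}

\begin{example}
Every law with bounded support satisfies Assumptions~\ref{as:law} and~\ref{as:tail}. So does every centered Gaussian law, since it is the law of a bounded vector times an independent $\chi$-variable.
\end{example}

Fix a compact $K\subset\R^d$ and put
\[
T_1:=K\times\{0,\dots,d\}\times\{1,\dots,m\},\qquad T_0:=K\times\{0\}\times\{1,\dots,m\}.
\]
Then $\|\cdot\|_{T_1}$ is equivalent to the $W^{1,\infty}(K)$-norm of \cite{HTW2}, and $\|\cdot\|_{T_0}$ to the supremum norm on $K$.

\begin{assumption}[Lipschitz loss]\label{as:lip}
There is $\Lambda>0$ with $|L(f)-L(f')|\le\Lambda\|f-f'\|_T$ for all $f,f'\in\B$, where $T$ is $T_1$, $T_0$ or a finite set. We put
\[
\beta:=\frac d{d+1}\ \text{ if }T=T_1,\qquad\beta:=\frac d{d+3}\ \text{ if }T=T_0,\qquad\beta:=0\ \text{ in the finite case.}
\]
\end{assumption}

\begin{assumption}[Growth]\label{as:growth}
There are $q\ge2$ and $\kappa>0$ such that
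\[
F(a)-\min F\ge\kappa\min\{1,\operatorname{dist}(a,\M)\}^q\qquad\text{for all }a\in L^2(\mu).
\]
\end{assumption}

If $L$ is convex, then $F$ is strongly convex, and Assumption~\ref{as:growth} holds with $q=2$ and $\kappa=\lambda$.

\begin{theorem}[Rate]\label{thm:rate}
Under Assumptions~\ref{as:law}--\ref{as:growth}, for all $n\ge1$,
\[
\E[\err_n]\le C\delta_n,\qquad\text{where }\ \delta_n:=n^{-\frac1{2(q-1+\beta)}}
\]
and $C$ depends only on $d,m,\mu,T,\lambda,\Lambda,\kappa,q$. In particular, for convex $L$,
\[
\delta_n=n^{-\frac{d+1}{4d+2}}\ \ (T=T_1),\qquad\delta_n=n^{-\frac{d+3}{4d+6}}\ \ (T=T_0),\qquad\delta_n=n^{-\frac12}\ \ (T\text{ finite}).
\]
If, for some $\epsilon>0$, the loss is only $\|\cdot\|_T$-Lipschitz on each $\|\cdot\|_*$-bounded subset of $\{L<L(0)+\epsilon\}$, then still $\err_n=O_\PP(\delta_n)$.
\end{theorem}
\begin{proof}See Appendix~\ref{sec:prate}.\end{proof}

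Every loss allowed by \cite[Assumption 4]{HTW2} satisfies the weaker Lipschitz condition with $T=T_1$. The next theorem shows that the exponents for $T_1$ and $T_0$ cannot be improved, even if the error is measured only in $L^1(K)$.

\begin{theorem}[Optimality]\label{thm:sharp}
Let Assumptions~\ref{as:law} and~\ref{as:tail} hold. Suppose that $\mu$ dominates a positive multiple of Lebesgue measure near some $\theta_0=(v_0,b_0)$ with $v_0\ne0$ whose kink hyperplane meets the interior of $K$. Let $l\in\{0,1\}$, $q\ge2$ and $\lambda>0$. Then there is a loss $L$, independent of $n$, with the following properties.
\begin{enumerate}[a)]
\item It satisfies Assumptions~\ref{as:loss}, \ref{as:lip} and~\ref{as:growth} with $T=T_l$ and exponent $q$. It is Lipschitz with respect to the $W^{l,2}(K)$-norm, and it is convex if $q=2$.
\item The adapted IGAM $f^*$ is unique, and
\[
\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \PP\Big[\exists w\in\argmin F_n:\ \|A_nw-f^*\|_{L^1(K)}\le\epsilon\delta_n\Big]=0 .
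\]
\end{enumerate}
Hence $c\,\delta_n\le\E[\err_n]\le C\delta_n$ for all large $n$.
\end{theorem}
\begin{proof}See Appendix~\ref{sec:psharp}.\end{proof}

\begin{remark}
If $0$ is an interior point of $K$, the theorem applies to the standard Gaussian law, to the uniform law on a centered cube, and to the uniform law on $\{1\le|v|\le2,\ |b|\le|v|\}$. With the last law, all hypotheses of \cite[Theorem 4.9]{HTW2} are met. Since $q$ is arbitrary, no polynomial rate holds under those hypotheses alone.
\end{remark}

\subsection{Selection Among Several IGAMs}

For a non-convex loss, $\err_n\to0$ does not say which IGAM is approached. The proof of the next theorem shows that, with probability tending to one, the network follows the $a\in\M$ for which $\|a\|_n^2-\|a\|^2$ is largest.

\begin{theorem}[Selection]\label{thm:select}
Let Assumptions~\ref{as:law}--\ref{as:lip} hold and let $\M=\{a_1,\dots,a_J\}$. Suppose that for $i\ne j$ the function $|a_i|^2-|a_j|^2$ is not $\mu$-a.s.\ constant. Let $(G_1,\dots,G_J)$ be centered Gaussian with covariances $\operatorname{Cov}_\mu(|a_i|^2,|a_j|^2)$. Then, for every $j$ and all sufficiently small $\epsilon>0$,
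\[
\lim_{n\to\infty}\PP\big[\forall w\in\argmin F_n:\ \|A_nw-Aa_j\|_*<\epsilon\big]=\PP\big[G_j=\max_iG_i\big].
\]
\end{theorem}
\begin{proof}See Appendix~\ref{sec:pselect}.\end{proof}

\section{Conclusion}\label{sec:concl}

The adapted IGAM describes wide $\ell_2$-regularized RSNs whenever the first layer has a second moment and the loss is continuous. Its accuracy at finite width depends on what the loss can observe. Under Assumption~\ref{as:tail}, a convex Lipschitz loss that reads finitely many values or derivatives gives the rate $n^{-1/2}$. A loss that reads the function on a whole domain can exploit small-scale fluctuations of the first layer. For $d=1$ the worst-case rate is then $n^{-2/5}$, or $n^{-1/3}$ if the loss also reads the derivative. Both exponents decrease to $1/4$ as $d\to\infty$.

\subsection{Further Extensions}
The losses in Theorem~\ref{thm:sharp} are constructed for the purpose, and particular losses can converge faster. We have not determined the exact rate for, say, $\int_K|f-f_0|\,dx$. We have also kept $\lambda$ fixed, and we do not treat gradient descent.

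\appendix
\section{Proofs}\label{sec:proofs}

Assumption~\ref{as:law} is in force throughout, and the probability space is complete. Our function classes are countable unions of jointly Borel families with Euclidean parameters, so suprema over them are measurable. Statements that quantify over minimizers may be read with outer probability and expectation.

\subsection{Tools and Basic Properties}

Write $\mathcal N$ for covering numbers and $\aco$ for the absolutely convex hull. We use the following published results.

\begin{enumerate}[(T1)]
\item \cite{Hau} Let $Q$ be a probability measure and $0<\epsilon\le1$. A class of measurable sets of VC dimension at most $d$ contains an $\epsilon$-net for $Q(\cdot\triangle\cdot)$ with at most $C_d\epsilon^{-d}$ members.
\item \cite[Theorems 2.4.3 and 2.14.1]{VW} Let $\F$ have envelope $G$, and let $\mathcal N(\epsilon\|G\|_{L^p(Q)},\F,L^p(Q))\le C\epsilon^{-C}$ for $p=1,2$, all $\epsilon\le1$ and all finitely supported $Q$. Then $\sup_\F|\Delta_ng|\to0$ a.s.\ if $\mu G<\infty$, and $\E\sup_\F|\Delta_ng|\le C'n^{-1/2}$ if $\mu G^2<\infty$.
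\item \cite[Lemma 2.3.1 and Corollary 2.2.8]{VW}, \cite[Theorem 4.12]{LT} Let $0\in\F$ and $|g|\le1$ for $g\in\F$. With independent random signs $\varepsilon_k$, put $\mathfrak r:=\E\sup_\F|\frac1n\sum_k\varepsilon_kg(\theta_k)|$ and $\hat s^2:=\sup_\F\mu_ng^2$. Then
\begin{gather*}
\E\sup_\F|\Delta_ng|\le2\mathfrak r,\qquad\E\hat s^2\le\sup_\F\mu g^2+8\mathfrak r,\\
\mathfrak r\le Cn^{-1/2}\,\E\int_0^{\hat s}\sqrt{\log\mathcal N(\epsilon,\F,L^2(\mu_n))}\,d\epsilon .
\end{gather*}
\item (Maurey's lemma \cite{Pis}) Let $\D$ consist of at most $N$ vectors of norm at most $r$ in a Hilbert space. For every integer $k\ge0$, the set $\aco\D$ is covered by $\binom{2N+k}k$ balls of radius $2r/\sqrt{k+1}$.
\item \cite{Fan} Let $X$ be compact and convex and let $Y$ be convex. If a real function on $X\times Y$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x$ and $\sup_y$ may be interchanged.
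\end{enumerate}

For $t=(x,i,j)\in I$ define the feature
\[
\phi_t(\theta):=e_j\frac{p_x(\theta)}{\sqrt{1+|x|^2}}\ind_{H_x}(\theta)\quad(i=0),\qquad\phi_t(\theta):=e_jv_i\ind_{H_x}(\theta)\quad(i\ge1).
\]
Then $|\phi_t|\le\rho$, $(Aa)[t]=\ip a{\phi_t}$ and $(A_nw)[t]=\ip w{\phi_t}_n$. In particular $\|Aa\|_*\le\|\rho\|\|a\|$ and $\|A_nw\|_*\le(\mu_n\rho^2)^{1/2}\|w\|_n$. For finitely supported $\zeta:I\to\R$ put $\zeta(f):=\sum_t\zeta_tf[t]$ and $h_\zeta:=\sum_t\zeta_t\phi_t$, so that
\[
\zeta(Aa)=\ip a{h_\zeta},\qquad\zeta(A_nw)=\ip w{h_\zeta}_n .
\]
Finally let $\eta_n:=\sup_{t,t'\in I}|\Delta_n(\phi_t\cdot\phi_{t'})|$.

\begin{lemma}\label{le:ident}
In the setting of Definition~\ref{def:Pg}, $P^g(f)=\min\{\|a\|^2:Aa=f\}$, with $\min\emptyset=\infty$.
\end{lemma}
\begin{proof}
The image of $|v|^2\mu$ under $(s,\xi)$ is $g_s(r)\,dr\,ds$. Hence $u\mapsto|v|u(s,\xi)$ is an isometry from $L^2(g_s(r)\,dr\,ds)$ onto a closed subspace of $L^2(\mu)$. This subspace contains all features, because $\sigma(p_x(\theta))=|v|\sigma(s\cdot x-\xi)$. Projecting onto it preserves $Aa$ and does not increase $\|a\|$. For $a=|v|u(s,\xi)$ put $\varphi_s''(r):=u(s,r)g_s(r)$. This is a bijection onto the profiles of finite penalty, and the penalty equals $\|a\|^2$. By Fubini's theorem, $(Aa)(x)=\int\varphi_s(s\cdot x)\,ds$. The minimum is attained because $\{a:Aa=f\}$ is closed and affine.
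\end{proof}

\begin{lemma}\label{le:vc}
The class $\{H_x:x\in\R^d\}$ has VC dimension at most $d$, the set $\{\phi_t:t\in I\}$ is totally bounded in $L^2(\mu)$, and $\eta_n\to0$ almost surely. If $\mu\rho^4<\infty$, then $\E\eta_n\le Cn^{-1/2}$.
\end{lemma}
\begin{proof}
Given $d+1$ points $\theta^{(i)}=(v^{(i)},b^{(i)})$, choose $(c_i)\ne0$ with $\sum_ic_iv^{(i)}=0$. Then $\sum_ic_ip_x(\theta^{(i)})$ does not depend on $x$. If some $H_x$ picks out exactly the points with $c_i>0$, this sum is $\ge0$. If some $H_x$ picks out exactly those with $c_i<0$, it is $\le0$. At least one of the two inequalities would be strict, so the points are not shattered.

Every feature has the form $e_j(u\cdot\theta)\ind_{H_x}$ with $|u|=1$. So (T1), applied to the normalization of $\rho^2\mu$, gives total boundedness. Moreover, $\eta_n$ is at most the sum of $\sup_{x,x'}|\Delta_n(g\ind_{H_x\cap H_{x'}})|$ over the $(d+1)^2$ products $g$ of two coordinates of $\theta$. By (T1), applied to the normalization of $\rho^{2p}Q$, each of these classes satisfies the hypothesis of (T2) with envelope $\rho^2$.
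\end{proof}

\subsection{Proof of Theorem~\ref{thm:as}}\label{sec:pas}

The function $F_n$ is continuous and coercive, so it has minimizers. Fix an outcome with $\eta_n\to0$.

\emph{Step 1: upper bound.} For each $\zeta$ we have $\|A_nh_\zeta-Ah_\zeta\|_*\to0$ and $\|h_\zeta\|_n\to\|h_\zeta\|$. Hence $F_n(h_\zeta)\to F(h_\zeta)$. The $h_\zeta$ are dense in $(\ker A)^\perp$, projection onto this space does not increase $F$, and $F$ is continuous. Therefore $\limsup_n\min F_n\le\inf F$.

\emph{Step 2: compactness.} Let $w_n$ minimize $F_n$ and put $f_n:=A_nw_n$. Since $\lambda\|w_n\|_n^2\le L(0)$, the $f_n$ are bounded in $\|\cdot\|_*$, and
\[
|f_n[t]-f_n[t']|\le C\big(\|\phi_t-\phi_{t'}\|^2+4\eta_n\big)^{1/2}.
\]
By total boundedness and a diagonal argument, every subsequence has a further subsequence along which $f_n[\cdot]$ converges uniformly on $I$, say to $f[\cdot]$, and $\|w_n\|_n$ converges, say to $r$.

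\emph{Step 3: the limit.} For every $\zeta$ we have $|\zeta(f)|=\lim|\ip{w_n}{h_\zeta}_n|\le r\|h_\zeta\|$. By the Riesz theorem, $f=Aa$ for some $a$ with $\|a\|\le r$. Thus $F(a)\le\lim F_n(w_n)\le\inf F$, so $a\in\M$. The minimizers and the subsequence were arbitrary, so $\err_n\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:prate}

For $\tau>0$ let $Z_\tau$ be the set of finitely supported $\zeta:T\to\R$ with $\sum_t|\zeta_t|\le\tau$, and let
\[
\G:=\{h_\zeta:\zeta\in Z_\tau\}=\tau\aco\{\phi_t:t\in T\}.
\]
By Lemma~\ref{le:vc}, its closure $\overline\G$ in $L^2(\mu)$ is compact. For $h,h'\in\G$,
\begin{equation}\label{eq:G}
|h|\le\tau\rho,\qquad|\Delta_n(h\cdot h')|\le\tau^2\eta_n,\qquad\|A_nh-Ah\|_*\le\tau\eta_n .
\end{equation}
By conditioning on $\theta/\rho$, Assumption~\ref{as:tail} gives $\mu\rho^{12}<\infty$ and, for every $h$ that is positively homogeneous of degree one,
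\begin{equation}\label{eq:hom}
\mu(\rho^{10}|h|^2)\le M\|h\|^2,\qquad\mu(\rho^2|h|^2)\le(1+M)\|h\|^2 .
\end{equation}
We derive the theorem from Lemmas~\ref{le:compare} and~\ref{le:modulus}, which are proved afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\tau:=\Lambda/(2\lambda)$ and $\delta:=\delta_n$. Then $n^{-1/(2+2\beta)}\le\delta\le1$, $n^{-1/2}\delta^{-\beta}=\delta^{q-1}$ and $1/n\le\delta^q$.

\emph{Step 1: comparison.} Let $w$ minimize $F_n$. Lemma~\ref{le:compare} shows that $\M\subset\overline\G$, and it provides $h\in\G$ such that, for all $a\in\M$,
\begin{equation}\label{eq:basic}
F(h)-\min F+\lambda\|w-h\|_n^2\le\frac1n+\lambda\sup_{h'\in\G}\Big[\Delta_n(|h|^2-|h'|^2)-\|h'-a\|^2\Big].
\end{equation}
By \eqref{eq:G} the right side is at most $1/n+2\lambda\tau^2\eta_n$. In particular $\eta_n^{1/2}\|w-h\|_n\le C(\eta_n+1/n)$. Now write
\[
A_nw-Aa=A_n(w-h)+(A_nh-Ah)+A(h-a)
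\]
and use $\|\phi_t\|_n\le\|\rho\|+\eta_n^{1/2}$. This gives
\begin{equation}\label{eq:split}
\|A_nw-Aa\|_*\le C\big(\|w-h\|_n+\|h-a\|+\eta_n+1/n\big).
\end{equation}

\emph{Step 2: localization.} Let $a$ be a point of the compact set $\M$ nearest to $h$, and let $D:=\|h-a\|$. Note that $D\le2\tau\|\rho\|$. Let $W\ge1$ be the variable of Lemma~\ref{le:modulus} at scale $\delta$. The supremum in \eqref{eq:basic} is at most
\[
\sup_{r\ge0}\big[W\delta^{q-1}(\delta+D+r)-r^2\big]=W\delta^{q-1}(\delta+D)+\tfrac14W^2\delta^{2q-2}.
\]
Since $D$ is bounded and $\delta^{2q-2}\le\delta^q$, Assumption~\ref{as:growth} yields
\[
D^q+\|w-h\|_n^2\le C\big(W\delta^{q-1}D+W^2\delta^q\big).
\]
As $q\ge2$ and $W\ge1$, it follows that $D\le CW\delta$, and then $\|w-h\|_n\le CW\delta$. By \eqref{eq:split}, $\err_n\le C(W\delta+\eta_n)$. Taking expectations proves the main claim.

\emph{Step 3: losses that are Lipschitz only locally.} Let $c_0:=L(0)+\epsilon$ and $R^2:=(1+\mu\rho^2)c_0/\lambda$. Let $\Lambda$ be a Lipschitz constant of $L$ on $\mathcal S:=\{f:\|f\|_*\le R,\ L(f)<c_0\}$. The loss
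\[
\tilde L(f):=\inf_{f'\in\mathcal S}\big[L(f')+\Lambda\|f-f'\|_T\big]
\]
satisfies Assumptions~\ref{as:loss} and~\ref{as:lip} and equals $L$ on $\mathcal S$. Suppose $\|f\|_*\le R$ and $L(f)\ge c_0$. Following the segment from $f'\in\mathcal S$ to $f$ until $L$ first reaches $c_0$ shows that $L(f')+\Lambda\|f-f'\|_T\ge c_0$. So $\tilde L(f)\ge c_0$. If $\|Aa\|_*>R$, then $\lambda\|a\|^2>c_0$.

Hence the objectives $F$ and $\tilde F$ of the two losses satisfy $\min(F,c_0)=\min(\tilde F,c_0)$. The same holds at width $n$ on the event $\mu_n\rho^2\le1+\mu\rho^2$, whose probability tends to one. All minima are at most $c_0-\epsilon$. So the minimizers agree, and $\tilde F$ satisfies Assumption~\ref{as:growth} with constant $\min(\kappa,\epsilon)$. Apply the main claim to $\tilde L$.
\end{proof}

The next lemma is deterministic and uses no convexity of $L$. It replaces each penalty by its Lipschitz (Pasch--Hausdorff) envelope and dualizes only that envelope.

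\begin{lemma}[Comparison]\label{le:compare}
Let Assumptions~\ref{as:loss} and~\ref{as:lip} hold and let $\tau=\Lambda/(2\lambda)$. Then $\M\subset\overline\G$. For every $w\in\argmin F_n$ there is $h\in\G$ such that \eqref{eq:basic} holds for all $a\in\M$.
\end{lemma}
\begin{proof}
For $f\in\B$ define
\[
\Phi(f):=\min_a\big[\|a\|^2+2\tau\|f-Aa\|_T\big],\qquad\Phi_n(f):=\min_{w}\big[\|w\|_n^2+2\tau\|f-A_nw\|_T\big].
\]
By strong convexity the first minimum is attained at a unique $a_f$. Since $2\lambda\tau=\Lambda$, the Lipschitz condition gives
\begin{equation}\label{eq:env}
F(a_f)\le L(f)+\lambda\Phi(f),\qquad\min F_n\le L(f)+\lambda\Phi_n(f).
\end{equation}
We have $\tau\|f-Aa\|_T=\sup_{\zeta\in Z_\tau}[\zeta(f)-\ip a{h_\zeta}]$. Apply (T5) on a weakly compact ball containing $a_f$ and $\G$. For fixed $\zeta$ the minimum is attained at $a=h_\zeta$. The same argument applies to $\Phi_n$, and we get
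\begin{equation}\label{eq:dual}
\Phi(f)=\sup_{\zeta\in Z_\tau}\big[2\zeta(f)-\|h_\zeta\|^2\big],\qquad\Phi_n(f)=\sup_{\zeta\in Z_\tau}\big[2\zeta(f)-\|h_\zeta\|_n^2\big].
\end{equation}
Moreover, for $\zeta\in Z_\tau$,
\begin{equation}\label{eq:concave}
\begin{aligned}
2\zeta(f)-\|h_\zeta\|^2&=2\zeta(f-Aa_f)+\|a_f\|^2-\|h_\zeta-a_f\|^2\\
&\le\Phi(f)-\|h_\zeta-a_f\|^2 .
\end{aligned}
\end{equation}
So $h_\zeta\to a_f$ along every maximizing sequence for $\Phi(f)$, and $a_f\in\overline\G$.

First take $f=Aa$ with $a\in\M$. Since $\Phi(f)\le\|a\|^2$, \eqref{eq:env} gives
\[
\min F\le F(a_f)\le L(f)+\lambda\Phi(f)\le F(a)=\min F .
\]
Thus $\Phi(f)=\|a\|^2$ and $a=a_f\in\overline\G$. By \eqref{eq:env}, \eqref{eq:dual} and \eqref{eq:concave},
\begin{equation}\label{eq:up}
\min F_n\le\min F+\lambda\sup_{h'\in\G}\big[-\Delta_n|h'|^2-\|h'-a\|^2\big].
\end{equation}

Now take $f=A_nw$. For every $\zeta$ we have the identity
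\[
\|w\|_n^2=\big[2\zeta(f)-\|h_\zeta\|^2\big]-\Delta_n|h_\zeta|^2+\|w-h_\zeta\|_n^2 .
\]
Along a maximizing sequence for $\Phi(f)$, the bracket tends to $\Phi(f)$, and $F(h_\zeta)\to F(a_f)\le L(f)+\lambda\Phi(f)$. So some $h=h_\zeta$ in this sequence satisfies
\[
F_n(w)\ge F(h)-\lambda\Delta_n|h|^2+\lambda\|w-h\|_n^2-1/n .
\]
Combining this with \eqref{eq:up} gives \eqref{eq:basic}.
\end{proof}

For $T=T_l$ put $\alpha:=\frac32-l$, so that $\beta=d/(d+2\alpha)\in[\frac14,1)$.

\begin{lemma}[Uniform entropy]\label{le:entropy}
Let $T=T_l$ and let $Q$ be a finite measure with $Q\rho^2<\infty$. The following hold with constants independent of $Q$.
\begin{enumerate}[a)]
\item For every integer $J\ge0$ there is a space $V_J$ of positively homogeneous functions of degree one, with $\dim V_J\le C2^{Jd}$, such that each $\phi_t$, $t\in T$, lies within $C2^{-J\alpha}\|\rho\|_{L^2(Q)}$ of $V_J$ in $L^2(Q)$.
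\item $\log\mathcal N(\epsilon\|\rho\|_{L^2(Q)},\G,L^2(Q))\le C\epsilon^{-2\beta}$ for all $\epsilon>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By scaling we may assume $Q\rho^2=1$. Let $K\subset[-R,R]^d$. Let $Q_0$ be the law of $\theta=(e_i,-r)$, where $i\in\{1,\dots,d\}$ and $r\in[-R,R]$ are independent and uniform. Then $Q_0(H_x\triangle H_y)=\sum_i|x_i-y_i|/(2Rd)$ for $x,y\in K$. Consider the metric
\[
\varrho(x,y):=\tfrac12(Q_0+\rho^2Q)(H_x\triangle H_y).
\]
By (T1), $K$ has $2^{-j}$-nets $K_j$ for $\varrho$ with $|K_j|\le C2^{jd}$, $j\ge0$. For $j\ge1$ assign to each $y\in K_j$ a parent $y'\in K_{j-1}$ with $\varrho(y,y')\le2^{1-j}$, and put $\chi_{j,y}:=\ind_{H_y}-\ind_{H_{y'}}$. Put $\chi_{0,y}:=\ind_{H_y}$.

If $j\ge1$ and $\chi_{j,y}(\theta)\ne0$, then exactly one of $p_y(\theta),p_{y'}(\theta)$ is positive. So $|p_y(\theta)|\le\rho|y-y'|\le C2^{-j}\rho$. Therefore, for all $j\ge0$,
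\begin{equation}\label{eq:norms}
\|v_i\chi_{j,y}\|_{L^2(Q)}\le C2^{-j/2},\qquad\|p_y\chi_{j,y}\|_{L^2(Q)}\le C2^{-3j/2}.
\end{equation}

Given $x\in K$ and a depth $J'$, choose $y_{J'}\in K_{J'}$ within $2^{-J'}$ of $x$, and let $y_j\in K_j$ be its ancestors. Then $|x-y_j|\le C2^{-j}$ and $\sum_{j\le J'}\chi_{j,y_j}=\ind_{H_{y_{J'}}}$. Up to errors of norm at most $C2^{-J'/2}$, we thus have
\[
v_i\ind_{H_x}=\sum_{j\le J'}v_i\chi_{j,y_j},\qquad p_x\ind_{H_x}=\sum_{j\le J'}\Big(p_{y_j}\chi_{j,y_j}+\sum_i(x-y_j)_i\,v_i\chi_{j,y_j}\Big).
\]
Let $\D_j$ consist of the functions $p_y\chi_{j,y}$ and $2^{-j(1-l)}v_i\chi_{j,y}$ with $y\in K_j$ and $i\le d$, multiplied by the coordinate vectors of $\R^m$ and by a large constant. Then $|\D_j|\le C2^{jd}$, and by \eqref{eq:norms} its elements have norm at most $C2^{-j\alpha}$. The closure of $\bigcup_{J'}\sum_{j\le J'}\aco\D_j$ is absolutely convex and contains every $\tau\phi_t$, $t\in T$. Hence it contains $\G$. Part a) follows with $V_J:=\operatorname{span}\bigcup_{j\le J}\D_j$.

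For b), fix $J\ge0$ and apply (T4) to $\D_j$ with
\[
k_j:=2^{Jd+4\alpha(J-j)}\quad(j\le J),\qquad k_j:=\lfloor2^{Jd-\alpha(j-J)}\rfloor\quad(j>J).
\]
When $k_j=0$ we use the single ball centered at $0$. The radius at level $j$ is at most $C2^{-J(\alpha+d/2)}2^{-\alpha|j-J|/2}$, so the radii sum to at most $C2^{-J(\alpha+d/2)}$. Recall that $\log\binom{x+y}x\le x\log(e(1+y/x))$. So the logarithm of the number of balls is at most $C2^{jd}(1+J-j)$ for $j\le J$, and at most $C2^{Jd-\alpha(j-J)}(j-J)$ for $j>J$. These bounds sum to at most $C2^{Jd}$. Thus
\[
\log\mathcal N\big(C2^{-J(\alpha+d/2)},\G,L^2(Q)\big)\le C2^{Jd}.
\]
Since $d/(\alpha+d/2)=2\beta$, and one ball suffices for $\epsilon\ge\tau$, this proves b).
\end{proof}

\begin{lemma}[Local fluctuations]\label{le:modulus}
Let Assumption~\ref{as:tail} hold, let $T$ and $\beta$ be as in Assumption~\ref{as:lip}, and let $\tau>0$. For every $\delta\ge n^{-1/(2+2\beta)}$ there is a random variable $W\ge1$ such that, almost surely,
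\begin{equation}\label{eq:mod}
|\Delta_n(|h|^2-|h'|^2)|\le Wn^{-1/2}\delta^{-\beta}\big(\delta+\|h-h'\|\big)\qquad\text{for all }h,h'\in\G .
\end{equation}
Moreover $\E W\le C$, with $C$ independent of $n$ and $\delta$.
\end{lemma}
\begin{proof}
In the finite case, choose a basis of the span of $\G$ that consists of $L^2(\mu)$-orthonormal functions $g_i$ and of $\mu$-null functions. Almost surely the latter vanish at all $\theta_k$. The left side of \eqref{eq:mod} is then at most $\|h+h'\|\|h-h'\|\sum_{i,j}|\Delta_n(g_i\cdot g_j)|$, and the sum has expectation at most $Cn^{-1/2}$.

Now let $T=T_l$. Let $U(\delta)$ be the supremum of the left side of \eqref{eq:mod} over $\|h-h'\|\le\delta$. Split the parameter space into $\Theta_0:=\{\rho\le1\}$ and $\Theta_j:=\{2^{j-1}<\rho\le2^j\}$, $j\ge1$. Put
\[
\F_j:=\big\{\tau^{-2}4^{-j}(|h|^2-|h'|^2)\ind_{\Theta_j}:\ h,h'\in\G,\ \|h-h'\|\le\delta\big\}.
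\]
These functions are bounded by $1$. On $\Theta_j$ we have $\big||h|^2-|h'|^2\big|\le2^{j+1}\tau|h-h'|$ for all $h,h'\in\G$. Markov's inequality, \eqref{eq:hom}, and Lemma~\ref{le:entropy} with $Q=\mu_n|_{\Theta_j}$ therefore give
\begin{gather*}
\mu(\Theta_j)\le C2^{-12j},\qquad\sup_{\F_j}\mu g^2\le C2^{-12j}\delta^2,\\
\log\mathcal N(\epsilon,\F_j,L^2(\mu_n))\le C\mu_n(\Theta_j)^\beta\epsilon^{-2\beta}.
\end{gather*}
Let $\mathfrak r_j$ and $\hat s_j$ be the quantities of (T3) for $\F_j$. By (T3) and H\"older's inequality,
\[
\mathfrak r_j\le Cn^{-1/2}\E\big[\mu_n(\Theta_j)^{\beta/2}\hat s_j^{1-\beta}\big]\le Cn^{-1/2}2^{-6j\beta}\big(2^{-12j}\delta^2+\mathfrak r_j\big)^{(1-\beta)/2}.
\]
Solving for $\mathfrak r_j$ yields
\[
\mathfrak r_j\le C\Big(2^{-6j}n^{-1/2}\delta^{1-\beta}+2^{-12j\beta/(1+\beta)}n^{-1/(1+\beta)}\Big).
\]
Since $\beta\ge\frac14$, we have $12\beta/(1+\beta)>2$. The condition on $\delta$ gives $n^{-1/(1+\beta)}\le n^{-1/2}\delta^{1-\beta}$. Hence
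\[
\E U(\delta)\le2\tau^2\sum_j4^j\mathfrak r_j\le Cn^{-1/2}\delta^{1-\beta}.
\]
Put $W:=1+n^{1/2}\delta^{\beta-1}\sum_{i\ge0}2^{1-i}U(2^i\delta)$. Then $\E W\le1+C\sum_i2^{-i\beta}\le C$. If $i\ge0$ is minimal with $\|h-h'\|\le2^i\delta$, then $\delta+\|h-h'\|\ge2^{i-1}\delta$. So the right side of \eqref{eq:mod} is at least $U(2^i\delta)$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:psharp}

We may assume $m=1$, by letting the loss read only the first output, and $\lambda=1$, by multiplying the loss by $\lambda$. We may also assume that the first coordinate of $v_0$ is non-zero. Let $T=T_l$ and $\alpha=\frac32-l$. For $u\in L^2(K)$ define
\[
\zeta_u(f):=\int_Ku\,\partial_1^lf\,dx,\qquad h_u(\theta):=\int_Ku(x)\,\partial_{x_1}^l\sigma(p_x(\theta))\,dx .
\]
As before, $\zeta_u(Aa)=\ip a{h_u}$ and $\zeta_u(A_nw)=\ip w{h_u}_n$. The function $h_u$ is an integral of features against a signed measure of total variation at most $C\|u\|_{L^2(K)}$. So for $u$ in a bounded set and $\tau$ large enough, $h_u$ lies in the $L^2(\mu+\mu_n)$-closure of $\G$, and \eqref{eq:G} and \eqref{eq:mod} hold for these functions too.

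Let $u_0:=1$ and $h_0:=h_{u_0}$. Lemma~\ref{le:bumps} below shows that $u\mapsto h_u\in L^2(\mu)$ has rank at least two on $C_c^\infty(\operatorname{int}K)$. So we can fix $u_1\in C_c^\infty(\operatorname{int}K)$ such that $h_1:=h_{u_1}$ satisfies $\|h_1\|=1$ and $h_1\perp h_0$.

We build the loss from a set in which a fluctuation of the first layer can be exploited only by also moving in the fixed direction $h_1$. That movement is then visible in $L^1(K)$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $\delta:=\delta_n$ and recall that $n^{-1/2}\delta^{1-\beta}=\delta^q$.

\emph{Step 1: the loss.} Let $U_\perp:=\{u\in L^2(K):h_u\perp h_0,\ h_u\perp h_1\}$ and
\[
\Z:=\big\{u_0+\gamma u_1+u:\ u\in U_\perp,\ \|u\|_{L^2(K)}\le1,\ \|h_u\|\le\gamma\le1\big\}.
\]
The coefficient $\gamma=\gamma(z)=\ip{h_z}{h_1}$ is a continuous linear function of $z$. So $\Z$ is closed, bounded and convex, hence weakly compact. For $z\in\Z$ put $y_z:=h_z-h_0$. Then $y_z\perp h_0$ and $\|y_z\|\le\sqrt2\gamma(z)$. Define
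\[
L^0(f):=\begin{cases}\max_{z\in\Z}\,[-2\zeta_z(f)],&q=2,\\[2pt]\min_{z\in\Z}\,[-2\zeta_z(f)+\|h_z\|^2+\gamma(z)^q],&q>2.\end{cases}
\]
Both extrema are attained, by weak compactness and weak lower semicontinuity. We have $L^0(0)\ge0$ and $|L^0(f)-L^0(f')|\le C\|\partial_1^l(f-f')\|_{L^2(K)}$. For $q=2$ the loss $L^0$ is convex. We first study the objectives $F^0$ and $F_n^0$ belonging to $L^0$.

\emph{Step 2: the minimizers.} Let $q=2$. Then $F_n^0(w)=\max_z[\|w-h_z\|_n^2-\|h_z\|_n^2]$. Let $z_n$ minimize $\|h_z\|_n$ over $\Z$. By convexity of $\Z$ we have $\ip{h_z}{h_{z_n}}_n\ge\|h_{z_n}\|_n^2$ for all $z$, so $F_n^0(h_{z_n})=-\|h_{z_n}\|_n^2$. Also $F_n^0(w)\ge\|w-h_{z_n}\|_n^2-\|h_{z_n}\|_n^2$ for all $w$. Thus $h_{z_n}$ is the unique minimizer of $F_n^0$. In the same way $h_0$ is the unique minimizer of $F^0$, and the growth condition follows from convexity.

Let $q>2$. Then
\begin{align*}
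F^0(a)&=\min_z\big[\|a-h_z\|^2+\gamma(z)^q\big],\\
F_n^0(w)&=\min_z\big[\|w-h_z\|_n^2+\gamma(z)^q-\Delta_nh_z^2\big].
\end{align*}
We have $F^0(h_0)=0$ and $\|a-h_0\|\le\|a-h_z\|+\sqrt2\gamma(z)$. So $h_0$ is the unique minimizer of $F^0$, and the growth condition holds with exponent $q$. The function $F_n^0$ is continuous and coercive. Each of its minimizers equals $h_{z_n}$ for some $z_n$ that minimizes $\gamma(z)^q-\Delta_nh_z^2$.

In both cases, therefore, every minimizer of $F_n^0$ has the form $h_{z_n}$, where $z_n$ minimizes over $\Z$ the function
\[
\Psi_n(z):=\begin{cases}2\Delta_n(h_0y_z)+\Delta_ny_z^2+\|y_z\|^2,&q=2,\\[2pt]-2\Delta_n(h_0y_z)-\Delta_ny_z^2+\gamma(z)^q,&q>2.\end{cases}
\]

Now put $L:=\max(0,B+L^0)$. Since $\|A_nh_z\|_*\le C\mu_n\rho^2$, we can fix $B$ so large that $L=B+L^0$ at $Ah_0$ and, on the event $\mu_n\rho^2\le1+\mu\rho^2$, at every $A_nh_z$. This event has probability tending to one. Since $L\ge B+L^0$ everywhere, passing to $L$ preserves $\M=\{h_0\}$ and the growth condition, and on this event it preserves the finite-width minimizers. This proves a), with $f^*=Ah_0$.

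\emph{Step 3: small $\gamma$ gains little.} We claim that for fixed $\epsilon\in(0,1)$ and large $n$,
\begin{equation}\label{eq:small}
\E\sup_{\gamma(z)\le\epsilon\delta}\big(-\Psi_n(z)\big)\le C\epsilon^{1-\beta}\delta^q,
\end{equation}
with $C$ independent of $\epsilon$. Put $r:=\sqrt2\epsilon\delta$. Then $\|y_z\|\le r$ in this supremum, and it suffices to obtain the bound $Cn^{-1/2}r^{1-\beta}$.

If $q>2$, then $-\Psi_n(z)\le\Delta_n(h_z^2-h_0^2)$, and $r\ge n^{-1/(2+2\beta)}$ for large $n$. The bound follows from Lemma~\ref{le:modulus} at scale $r$.

If $q=2$, then $-\Psi_n(z)\le2|\Delta_n(h_0y_z)|$, because $\Delta_ny_z^2+\|y_z\|^2=\mu_ny_z^2\ge0$. Take $V_J$ from Lemma~\ref{le:entropy} with $Q=\mu$, and choose $g_i\in V_J$ that form an orthonormal basis of its image in $L^2(\mu)$. For $x\in K$ let $k_x:=\partial_{x_1}^l\sigma(p_x)$ and $k_x^\perp:=k_x-\sum_i\ip{k_x}{g_i}g_i$. Then $\|k_x^\perp\|\le C2^{-J\alpha}$, and pointwise in $\theta$,
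\[
y_z=\sum_i\ip{y_z}{g_i}g_i+\int_K(z-u_0)(x)\,k_x^\perp\,dx .
\]
By \eqref{eq:hom}, $\E|\Delta_n(h_0g)|^2\le C\|g\|^2/n$ for $g=g_i$ and for $g=k_x^\perp$. Applying the Cauchy--Schwarz inequality to the sum and to the integral gives
\[
\E\sup_{\gamma(z)\le\epsilon\delta}|\Delta_n(h_0y_z)|\le Cn^{-1/2}\big(r2^{Jd/2}+2^{-J\alpha}\big).
\]
The choice $2^{-J(\alpha+d/2)}\asymp r$ proves \eqref{eq:small}.

\emph{Step 4: $\gamma$ of order $\delta$ gains more.} We claim that there is $c_0>0$ with
\begin{equation}\label{eq:large}
\PP\big[\min_\Z\Psi_n\le-c_0\delta^q\big]\to1 .
\end{equation}
Take the space $E_N$ of Lemma~\ref{le:bumps} with $N:=\lceil\delta^{-2/(d+2\alpha)}\rceil$. Then $N^{-\alpha-d/2}\asymp\delta$, $N^{-\alpha}\asymp\delta^{1-\beta}$ and $N^d\asymp\delta^{-2\beta}$. By the pointwise bound in that lemma, the quadratic form $\|h_u\|^2$ on $E_N\subset L^2(K)$ has trace at most $CN^{-2\alpha}$. So at least half of its eigenvalues are at most $CN^{-2\alpha-d}$.

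Intersect the span of the corresponding eigenvectors with $U_\perp$, which has codimension at most two. For large $n$ this gives a space $E$ with $\dim E\asymp\delta^{-2\beta}$ whose unit vectors satisfy
\begin{equation}\label{eq:three}
\|h_u\|\le C_1\delta,\qquad\|h_0h_u\|\ge c\delta,\qquad|h_u|\le C\delta^{1-\beta}\rho .
\end{equation}
Let $(u^{(i)})$ be an orthonormal basis of $E$. Put $\mathbf h:=(h_{u^{(i)}})_i$, $Y:=h_0\mathbf h$ and $X:=\mu_nY$. Since $E\subset U_\perp$, we have $\mu Y=0$. By \eqref{eq:three} and \eqref{eq:hom},
\begin{gather*}
|\mathbf h|\le C\delta^{1-\beta}\rho,\qquad\mu|Y|^2\ge c\delta^{2-2\beta},\\
\mu|Y|^4\le C\delta^{4-4\beta},\qquad\mu(YY^\top)\preceq C\delta^2\,\mathrm{Id}.
\end{gather*}
Expand $n|X|^2=\frac1n\sum_{k,k'}Y(\theta_k)\cdot Y(\theta_{k'})$. Its mean is $\mu|Y|^2$. With $\|\cdot\|_F$ the Frobenius norm, its variance is at most
\[
\tfrac1n\mu|Y|^4+2\|\mu(YY^\top)\|_F^2\le C\delta^{4-4\beta}\big(\tfrac1n+\delta^{2\beta}\big).
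\]
By Chebyshev's inequality there is $c_1>0$ such that $|X|\ge c_1n^{-1/2}\delta^{1-\beta}=c_1\delta^q$ with probability tending to one.

On this event let $\hat u\in E$ have coordinates $X/|X|$, so that $\Delta_n(h_0h_{\hat u})=|X|$. For a constant $\vartheta\in(0,1]$ put
\[
z:=u_0+\vartheta\,(C_1\delta u_1\mp\hat u),
\]
with the minus sign if $q=2$ and the plus sign if $q>2$. By \eqref{eq:three}, $z\in\Z$ for large $n$, and $\gamma(z)=\vartheta C_1\delta$.

Two terms of $\Psi_n(z)$ are negligible. First, $\delta\Delta_n(h_0h_1)=O_\PP(\delta n^{-1/2})=O_\PP(\delta^{q+\beta})$. Second, $y_z$ is the inner product of a vector of bounded length with $\tilde{\mathbf h}:=(\delta h_1,\mathbf h)$, and $|\tilde{\mathbf h}|\le C\delta^{1-\beta}\rho$. Computing a second moment therefore gives
\[
|\Delta_ny_z^2|\le C\|\Delta_n(\tilde{\mathbf h}\tilde{\mathbf h}^\top)\|_F=O_\PP(n^{-1/2}\delta^{2-2\beta})=O_\PP(\delta^{q+1-\beta}).
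\]
In both cases we obtain
\[
\Psi_n(z)\le\big(-2c_1\vartheta+2(C_1\vartheta)^q+o_\PP(1)\big)\delta^q .
\]
A small fixed $\vartheta$ proves \eqref{eq:large}.

\emph{Step 5: conclusion.} The supremum in \eqref{eq:small} is non-negative, since $\Psi_n(u_0)=0$. By Markov's inequality and \eqref{eq:large},
\[
\limsup_n\PP\big[\exists z_n\in\argmin\Psi_n:\ \gamma(z_n)\le\epsilon\delta\big]\le C\epsilon^{1-\beta}.
\]
Since $u_1\in C_c^\infty(\operatorname{int}K)$, we have $|\zeta_{u_1}(f)|\le C\|f\|_{L^1(K)}$; for $l=1$ this follows by integration by parts. Also $\zeta_{u_1}(f^*)=\ip{h_0}{h_1}=0$. Hence
\[
C\|A_nh_{z_n}-f^*\|_{L^1(K)}\ge\mu_n(h_1h_{z_n})\ge\gamma(z_n)-\tau^2\eta_n .
\]
As $\eta_n=O_\PP(n^{-1/2})=o_\PP(\delta)$, part b) follows.
\end{proof}

\begin{lemma}[Test functions]\label{le:bumps}
For every integer $N\ge1$ there is a space $E_N\subset C_c^\infty(\operatorname{int}K)$ of dimension $N^d$ such that every $u\in E_N$ with $\|u\|_{L^2(K)}=1$ satisfies
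\[
|h_u|\le CN^{-\alpha}\rho,\qquad\|h_0h_u\|\ge cN^{-\alpha-d/2},
\]
with $c$ and $C$ independent of $N$.
\end{lemma}
\begin{proof}
Let $x_0\in\operatorname{int}K$ lie on the kink hyperplane of $\theta_0$. The function $h_0$ is continuous and non-zero at $\theta_0$. So $\theta_0$ has a bounded neighborhood $O$ on which $|h_0|\ge c$, $|v_1|\ge c$, and $\mu$ dominates $c$ times Lebesgue measure. Choose a small cube $x_0+[0,r_0]^d\subset\operatorname{int}K$, a small open set $\Sigma\ni v_0/|v_0|$ of directions, and a small open interval around $|v_0|$. We take them so small that $O$ contains every $\theta$ with $s\in\Sigma$ and $|v|$ in the interval whose hyperplane meets the cube.

The open cone $\Gamma:=\{rs:r>0,\ s\in\Sigma\}$ contains a closed axis-parallel cube $\Gamma_0$ of side $2\pi$. Fix $\psi_0\in C_c^\infty((0,1)^d)$, non-negative with integral one, whose support is so small that its Fourier transform satisfies $|\hat\psi_0|\ge\frac12$ on $\Gamma_0$. For $\mathbf c=(c_j)$, indexed by $j\in\{0,\dots,N-1\}^d$, put
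\[
\psi(x):=\sum_jc_j\,\psi_0\big(N(x-x_0)/r_0-j\big),\qquad u:=\partial_1^{2-l}\psi .
\]
Let $E_N$ be the space of these $u$. The summands have disjoint supports and $2(2-l)=2\alpha+1$, so
\begin{equation}\label{eq:unorm}
\|u\|_{L^2(K)}^2\asymp N^{2\alpha+1-d}|\mathbf c|^2 .
\end{equation}

Let $\mathcal R\psi(s,\xi)$ be the integral of $\psi$ over $\{x:s\cdot x=\xi\}$; for $d=1$ this is a point value. If $v=0$, then $h_u(\theta)=0$. Otherwise integration by parts gives
\[
h_u(\theta)=(-1)^l\frac{v_1^2}{|v|}\,\mathcal R\psi(s,\xi).
\]
A hyperplane meets at most $CN^{d-1}$ of the supports, and each contributes at most $CN^{1-d}|c_j|$. By the Cauchy--Schwarz inequality, $|\mathcal R\psi|\le CN^{(1-d)/2}|\mathbf c|$. With \eqref{eq:unorm} this gives the first bound.

In the coordinates $(|v|,s,\xi)$, Lebesgue measure is $|v|^d\,d|v|\,ds\,d\xi$. The Fourier transform of $\mathcal R\psi(s,\cdot)$ is $r\mapsto\hat\psi(rs)$. So the choice of $O$, Plancherel's theorem and polar coordinates give
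\[
\|h_0h_u\|^2\ge c\int_\Sigma\int_\R|\mathcal R\psi|^2\,d\xi\,ds\ge c\int_\Gamma|\hat\psi(\omega)|^2|\omega|^{1-d}\,d\omega .
\]
Restrict the last integral to $(N/r_0)\Gamma_0$ and rescale. This yields
\[
\|h_0h_u\|^2\ge cN^{1-2d}\int_{\Gamma_0}|\hat\psi_0(\omega)|^2\Big|\sum_jc_je^{-\mathrm ij\cdot\omega}\Big|^2d\omega\ge cN^{1-2d}|\mathbf c|^2,
\]
where the last step is Parseval's identity on the period cell $\Gamma_0$. With \eqref{eq:unorm} this gives the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:select}}\label{sec:pselect}

For $J=1$ the claim follows from Theorem~\ref{thm:as}, so let $J\ge2$. Let $\tau=\Lambda/(2\lambda)$. By Lemma~\ref{le:compare}, each $a_j$ is a limit of a sequence in $\G$, both in $L^2(\mu)$ and $\mu$-almost everywhere. Hence $|a_j|\le\tau\rho$ almost everywhere, and \eqref{eq:mod} extends almost surely to $\G\cup\M$. The $Aa_j$ are distinct because $a_j\in(\ker A)^\perp$.

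\emph{Step 1: each network is close to one IGAM.} For $w\in\argmin F_n$ take $h\in\G$ as in \eqref{eq:basic}. The left side of \eqref{eq:basic} is at most $1/n+2\lambda\tau^2\eta_n$, which tends to zero almost surely. Since $F$ is continuous and $\overline\G$ is compact, there is an index $j(w)$ with $\|h-a_{j(w)}\|\to0$. By \eqref{eq:split}, also $\|A_nw-Aa_{j(w)}\|_*\to0$. Both limits are uniform over the minimizers $w$.

\emph{Step 2: the index.} Put $G_{n,i}:=\sqrt n\,\Delta_n|a_i|^2$. Fix $\delta\in(0,1)$ and let $W$ be the variable of Lemma~\ref{le:modulus} at this scale. With $j=j(w)$, apply \eqref{eq:basic} to $a=a_i$ and write
\[
|h|^2-|h'|^2=(|h|^2-|a_j|^2)+(|a_j|^2-|a_i|^2)+(|a_i|^2-|h'|^2).
\]
Bound the first and third terms by \eqref{eq:mod} and maximize over $\|h'-a_i\|$. As the left side of \eqref{eq:basic} is non-negative, we get
\[
G_{n,i}-G_{n,j}\le\frac1{\lambda\sqrt n}+W\delta^{-\beta}\big(2\delta+\|h-a_j\|\big)+\frac{W^2\delta^{-2\beta}}{4\sqrt n}=2W\delta^{1-\beta}+o_\PP(1),
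\]
uniformly in $i$ and $w$.

By the central limit theorem, $(G_{n,i})_i$ converges in law to $(G_i)_i$. By hypothesis each $G_i-G_{i'}$ with $i\ne i'$ has positive variance. So the gap $\Xi$ between the largest and the second largest $G_i$ is almost surely positive. For every $r>0$, Markov's inequality for $W$ gives
\[
\limsup_n\PP\big[\exists w\in\argmin F_n:\ G_{n,j(w)}<\max_iG_{n,i}\big]\le\PP[\Xi\le3r]+C\delta^{1-\beta}/r .
\]
Let $\delta\to0$ and then $r\to0$. With probability tending to one, $j(w)$ is therefore the unique maximizer of $G_{n,i}$ for every minimizer $w$. Together with Step~1 this proves the claim for every $\epsilon<\frac12\min_{i\ne j}\|Aa_i-Aa_j\|_*$.\qed

\end{document}
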